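# How much can prior immunity and vaccination capacity enlarge an epidemic?

Claude

*Autonomous unpublished manuscript*

### Sharp bounds for the Nash equilibrium of a SIR model with discounting

**Abstract.** In the SIR vaccination game of Laguzet and Turinici, identical individuals choose when to take a perfect vaccine whose cost is a fraction $r\in(0,1)$ of the cost of infection. We ask by what factor the equilibrium number of infections can grow when part of the population is immunized in advance or the vaccination capacity is raised. We find the exact worst case, over all transmission rates, initial states and capacities, for every $r$ and every discount rate. Without discounting the factor is 1. With discounting and unlimited capacity it is less than 2, and the constant 2 cannot be lowered. When discounting meets a finite capacity, the worst factor over all discount rates is $\sqrt{2/r}+O(1)$ as $r\to0$.

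The order $r^{-1/2}$ also occurs with all rates and the initial number of susceptibles fixed. For this we assume that the initial prevalence is a small multiple of $r$, and that an explicit condition holds; the condition is true whenever the initial reproduction number lies in $(1,2]$. Under the same assumptions and for small $r$, selfish individuals take strictly more doses than a benevolent planner would give.

## 1 Introduction

When vaccination is voluntary, a health authority can still act in two simple ways. It can immunize part of the population before the epidemic, and it can open more vaccination centers. Both measures also change the incentives of those who remain susceptible, so their net effect must be computed at equilibrium.

The tension between individual and collective interest was described by Fine and Clarkson (1986) and by Bauch and Earn (2004). Geoffard and Philipson (1997) observed that public programs crowd out private demand by lowering prevalence. Francis (2004) studied the equilibrium during a SIR outbreak, and Chen and Toxvaerd (2014) examined when the uptake is inefficiently low.

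Laguzet and Turinici (2015), hereafter LT, formulated the problem as a mean field game. They solved it without discounting for any capacity, and with discounting for unlimited capacity. Without discounting, they also proved that the vaccination region of the planner contains that of the equilibrium. In a related model, Doncel et al. (2022) showed that the equilibrium campaign is always shorter than the optimal one. Other extensions include newborn vaccination (Hubert and Turinici 2018) and the joint choice of contacts (Liu and Dayanikli 2026).

The last remark of LT leaves open the case of discounting together with a finite capacity. Laguzet et al. (2016) proved that an equilibrium exists there. We show that this case differs by an unbounded factor from those solved in LT, and we determine the factor. The mechanism has relatives in the theory of congestion: users of a bottleneck arrive early (Vickrey 1969), too many join a queue (Naor 1969), and added capacity can backfire (Braess 1968). We know of no earlier bound on such effects in the vaccination game.

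### 1.1 The model

The model is that of LT. The transmission and recovery rates are $\beta$ and $\gamma$, the capacity is $u_{max}\in(0,\infty]$, and the discount rate is $\mathcal D\ge0$. The vaccine costs $r_V>0$ and infection costs $r_I>r_V$. We measure time in units of $1/\gamma$ and put

$$s=\frac{\beta S}{\gamma},\quad \lambda=\frac{\beta I}{\gamma},\quad k=\frac{\beta u_{max}}{\gamma^2},\quad D=\frac{\mathcal D}{\gamma},\quad r=\frac{r_V}{r_I},\quad \rho=\frac r{1-r},\quad \ell=\rho D .$$

Thus $s$ is the effective reproduction number, $s=1$ is the herd immunity threshold, and $\ell$ is the prevalence $I^*$ of LT in the new units. With a vaccination rate $0\le v\le k$, the dynamics is

$$s'=-s\lambda-v,\qquad \lambda'=(s-1)\lambda,\qquad s\ge0. \tag{1}$$

If $k=\infty$, then $v$ is a measure and $s$ may jump. Any initial state $(s_0,\lambda_0)\in(0,\infty)^2$ is possible, provided that $\beta/\gamma>s_0+\lambda_0$. A trajectory with $v=0$ is called *free*.

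The *exposure* is $x(t)=\int_0^t\lambda$. The fraction of the population ever infected is $(\gamma/\beta)X$, where $X=x(\infty)$. We call $X$ the *size* of the epidemic.

In units of $r_I$, an individual who plans to vaccinate at time $t$ pays $\int_0^te^{-D\theta-x(\theta)}\lambda(\theta)\,d\theta+re^{-Dt-x(t)}$. One who never vaccinates pays only the integral, taken over $[0,\infty)$. A mixed strategy is described by the probability $q(t)$ that the planned date exceeds $t$. For $D>0$ its cost is

$$J(q)=r+(1-r)\int_0^\infty f q\,dt,\qquad f(t)=e^{-Dt-x(t)}(\lambda(t)-\ell). \tag{2}$$

When $k<\infty$, doses are shared at random among the susceptibles. Let $T\le\infty$ be the first zero of $s$. An admissible $q$ is then nonincreasing and nonnegative, with $q(0)=1$. On $[0,T)$ it is locally absolutely continuous and satisfies $-q'\le (k/s)q$ a.e.

A trajectory is an *equilibrium* if the strategy that generates it, $q=se^{x}/s_0$, minimizes the individual cost.

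### 1.2 Questions regarding the size of the epidemic

Fix $\beta,\gamma,r,D$ and $\lambda_0$. A scenario is a pair $(s_0,k)$. We say that $(\tilde s_0,\tilde k)$ is an *improvement* of the baseline $(s_0,k)$ if

$$0<\tilde s_0\le s_0,\qquad \tilde k\ge k .$$

Let $X$ and $\tilde X$ be the sizes of equilibria of the two scenarios. How large can $\tilde X/X$ be? Does a large ratio require extreme epidemic parameters? Does the equilibrium still vaccinate less than the planner?

The first question is treated in Section 2 and the other two in Section 3. The theorems and their proofs are in the Appendices. Uniqueness of the equilibrium is never assumed.

## 2 Presentation of the theoretical results: the worst case

For the free trajectory starting at $(s,\lambda)$, let $z(s,\lambda)$ be its size and let $V(s,\lambda)$ be the cost of never vaccinating. In the notation of LT, $V=\zeta_d/S$. Three numbers, which depend only on $r$ and $D$, govern the answer.

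- The number $m$ solves $V(0,m)=r$.
- For $D>0$, let $s^*$ solve $V(s^*,\ell)=r$. This is the point where the three regions of LT meet. Put $z^*=z(s^*,\ell)$.
- The free trajectory through $(s^*,\ell)$, extended backward to $\lambda=0$, is called *critical*. Its total exposure is $M=w+z^*$, where $w>0$ solves $s^*(e^w-1)-w=\ell$.

Theorem 1 (Appendix C) gives the following exact suprema, taken over initial states, capacities, improvements and equilibria.

| Regime | $\sup \tilde X/X$ | Behavior as $r\to0$, $D$ fixed |
|---|---|---|
| $D=0$, any capacities | $1$ | $1$ |
| $D>0$, $k=\tilde k=\infty$ | $M/z^*<2$ | tends to $2$ |
| $D>0$, any capacities | $M/m$ | equivalent to $\frac{2\sqrt D}{1+D}\sqrt{2/r}$ |

Prior immunization alone approaches the last supremum. Raising the capacity alone achieves more than half of it. Proposition 2 (Appendix D) shows that

$$\frac{2\sqrt D}{1+D}\sqrt{\frac2\rho}\ \le\ \frac Mm\ \le\ \frac1{1-r}\left(\frac{2\sqrt D}{1+D}\sqrt{\frac2\rho}+2\right). \tag{3}$$

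In particular $\sup_D M/m=\sqrt{2/r}+O(1)$ as $r\to0$.

For $\gamma=36.5$ per year, (3) and $M\ge m$ give the ranges below. The second row uses the discount rate of the examples in LT.

| $M/m$ | $r=10^{-2}$ | $r=10^{-3}$ | $r=10^{-4}$ |
|---|---|---|---|
| $\mathcal D=0.03$ | 1 to 2.9 | 2.5 to 4.6 | 8.1 to 10.2 |
| $\mathcal D=10$ | 11.5 to 13.8 | 36.7 to 38.8 | 116 to 119 |

## 3 Presentation of the theoretical results: the case of a cheap vaccine

The examples that approach $M/m$ have $s_0\to\infty$. We now fix $D>0$, $k<\infty$ and $s_0=1+\Delta>1$, and let $r\to0$. For $\delta\in[0,1]$ define

$$g_\delta(\sigma)=e^{D\sigma/k}\left[\Big(1+\frac\delta D\Big)e^{(\delta^2-\sigma^2)/(2k)}-1\right],\qquad \Phi(\delta)=\int_{-\delta}^{\Delta}(1+\sigma)g_\delta(\sigma)\,d\sigma .$$

Throughout this section we assume

$$\Phi(1)>0,\qquad \lambda_0=\kappa\ell\quad\text{with a fixed }\ 0<\kappa\le\frac D{1+D}\,e^{-\Delta^2/(2k)}. \tag{H}$$

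The first condition holds for every $k$ if $s_0\le2$, and for any given $s_0$ if $k$ is large. It implies that $\Phi$ has a unique zero $\delta_e\in(0,1)$.

By Theorem 2 (Appendix E), voluntary vaccination then passes the herd immunity threshold and stops, in the limit, at $s=1-\delta_e$. The size of the epidemic is of order $r$. It becomes of order $\sqrt r$ if the capacity limit is removed, or if the population is brought exactly to the threshold in advance.

The reason is the following. Without a queue, people vaccinate at the last moment and leave $s$ close to 1. A prevalence of order $r$ then lingers for a time of order $r^{-1/2}$. With a queue, people start while $\lambda<\ell$, which is rational only if $\lambda$ later rises above $\ell$. That excess keeps the campaign running beyond $s=1$, and the epidemic then decays at a rate bounded away from zero.

Letting first $r\to0$ and then $u_{max}\to\infty$ gives

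$$\lim_{r\to0}\frac{\text{fraction ever infected}}{r}\ \sim\ \frac{12(s_0+1)}{(s_0-1)^2(3s_0+1)}\cdot\frac{u_{max}}\gamma . \tag{4}$$

In this regime the number of infections is proportional to the vaccination capacity.

Finally, consider a planner with the same costs, discount rate and capacity. By Theorem 3 (Appendix F), in the limit $r\to0$ the planner starts earlier and stops at $s=1-\delta_o$, with $\delta_o<\delta_e$. The equilibrium therefore uses strictly more doses than the societal optimum.

## 4 Discussion and conclusions

In the cases solved by LT, an improvement never doubles the epidemic. In the remaining case no constant bound holds uniformly in $r$, and the best possible bound is $M/m$. The usual conclusion that selfish individuals take too few doses also fails there, under (H) and for small $r$.

These results have limitations. The amplification concerns the number of infections and does not assert a loss of discounted welfare. For an increase of capacity alone, we determine the worst case only within a factor 2. The statements of Section 3 are asymptotic. As in LT, individuals are identical and have perfect foresight.

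## Appendix A. The dynamics as a function of the exposure

Since $s$ is nonincreasing, $\lambda$ is log-concave, strictly so while $s>0$. Since $(s+\lambda)'\le-\lambda$, it is integrable and tends to 0. Following Kermack and McKendrick (1927), we use $x$ as the independent variable:

$$\frac{ds}{dx}=-s-\frac v\lambda,\qquad \frac{d\lambda}{dx}=s-1. \tag{5}$$

We call $x\mapsto\lambda(x)$ the *profile*. Every trajectory starting at $(s_1,\lambda_1)$ satisfies

$$s(x)\le s_1e^{-x},\qquad \lambda(x)\le\Lambda(x):=\lambda_1+s_1(1-e^{-x})-x, \tag{6}$$

with equality if it is free. The positive zero of $\Lambda$ is $z(s_1,\lambda_1)$.

Along any trajectory, the cost of never vaccinating is

$$\int_0^X\exp\Big(-x-D\int_0^x\frac{du}{\lambda(u)}\Big)dx. \tag{7}$$

Raising the profile cannot lower (7), and it raises (7) strictly if $X$ increases. Hence $z$ and $V$ are continuous and strictly increasing in each argument. Also, $V\to1$ when either argument tends to infinity, and $V(0,\lambda)\le\lambda$.

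Let $D>0$. For someone susceptible at time $t$, the cost of never vaccinating exceeds $r$ by

$$(1-r)e^{Dt+x(t)}\int_t^\infty f . \tag{8}$$

This equals $V(s(t),\lambda(t))-r$ if the trajectory is free after $t$. In particular $V<r$ when $s\le1$ and $\lambda\le\ell$. So $m$ and $s^*$ are well defined, with $m>\ell$ and $s^*>1$. The critical profile is

$$\Lambda^*(x)=s^*e^w(1-e^{-x})-x,\qquad 0\le x\le M,$$

and the point $(s^*,\ell)$ corresponds to $x=w$.

For $D=0$ we have $V=1-e^{-z}$, and we set $M=m=-\ln(1-r)$.

**Lemma 1.** *Item a/ holds for $D\ge0$ and the others for $D>0$.*

*a/ If $V(s,\lambda)\ge r$, then $z(s,\lambda)\ge m$. In particular $M\ge m$.*

*b/ If $\lambda\ge\ell$ and $V(s,\lambda)\le r$, then $z(s,\lambda)\le z^*$.*

*c/ If $V\le r$ along the whole free trajectory from $(s,\lambda)$, then $z(s,\lambda)\le M$.*

*d/ Once a trajectory has been at a point with $\lambda\ge\ell$ and $V=r$, it has $V<r$ at all later times. On the critical trajectory, $V\le r$ everywhere.*

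*Proof.* **Item a/.** On $[0,z]$ we have $\Lambda(x)=z-x-s(e^{-x}-e^{-z})\le z-x$. The right side is the free profile from $(0,z)$. Hence $r\le V(0,z)$, that is, $z\ge m$.

**Items b/ and c/.** The difference of two free profiles is affine in $e^{-x}$, hence monotone.

In b/, suppose $z>z^*$. The difference between $\Lambda$ and the free profile from $(s^*,\ell)$ is nonnegative at 0 and positive at $z^*$. It is therefore positive in between, and (7) gives $V>r$, a contradiction.

In c/, suppose $z>M$. The same argument gives $\Lambda>\Lambda^*$ on $[0,M]$. Hence $V>r$ at exposure $w$, a contradiction.

**Item d/.** Along the free continuation, $\int_t^\infty f$ starts at 0, decreases strictly while $\lambda>\ell$, and then increases strictly to 0. So $V<r$ by (8). By (6), any other continuation has a value of $V$ that is no larger at equal exposure. On the critical trajectory before $(s^*,\ell)$ we have $f<0$, so $V<r$ there as well. ∎

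The next lemma is the classical comparison principle for cooperative systems, applied to (5).

**Lemma 2.** *Consider two trajectories as functions of $x\ge x_1$, with bounded rates $v$ and $\tilde v$. Suppose that the second is defined on $[x_1,x_2]$, and that on this interval $v\le\tilde v$ a.e. where both are defined and $\tilde s>0$. If $s\ge\tilde s$ and $\lambda\ge\tilde\lambda$ at $x_1$, then the same inequalities hold on $[x_1,x_2]$.*

*Proof.* Work on a compact interval where both profiles are positive. Where $\tilde s>s$,

$$(\tilde s-s)'\le v\,(1/\lambda-1/\tilde\lambda)\le C(\tilde\lambda-\lambda)^+ .$$

Moreover $(\tilde\lambda-\lambda)'=\tilde s-s$. Gronwall's lemma shows that $(\tilde s-s)^++(\tilde\lambda-\lambda)^+$ stays equal to zero. In particular $\lambda$ cannot vanish on $[x_1,x_2]$. ∎

## Appendix B. Structure of the equilibrium strategies

Let $\tau=\inf\{t\ge0:\lambda(t)\ge\ell\}$. We use the following results of LT (Theorems 3, 4 and 5 there), restated in terms of $V$.

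> Suppose $D=0$ or $k=\infty$. If $\tau=\infty$ or $V(s(\tau^-),\lambda(\tau))\le r$, nobody vaccinates. Otherwise vaccination begins at $\tau$ and proceeds at the maximal rate, instantaneously if $k=\infty$, until $V=r$ or $s=0$. There is no other vaccination.

For the remaining case, define

$$P(t)=\int_t^\infty e^{-D\theta}s(\theta)(\lambda(\theta)-\ell)\,d\theta .$$

A *campaign* is a trajectory for which there are finite times $0\le a\le\tau<b$ with the following properties.

- We have $V>r$ on $[\tau,b)$ and $V=r$ at $b$.
- We have $v=k$ on $[a,b_0]$, where $b_0=\min(b,T)$, and $v=0$ elsewhere.

The gain and the loss from queueing are

$$G=\int_\tau^be^{-D(t-\tau)}s\,(\lambda-\ell)\,dt,\qquad L=\int_a^\tau e^{D(\tau-t)}s\,(\ell-\lambda)\,dt .$$

**Proposition 1 (Case $D>0$, $k<\infty$).**

*a/ A trajectory is an equilibrium if and only if (i) $v=k$ a.e. on $\{P>0\}$ and $v=0$ a.e. on $\{P<0\}$, and (ii) $\lambda(T)\ge m$ whenever $T<\infty$.*

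*b/ The free trajectory is an equilibrium if and only if $V\le r$ along it. The other equilibria are exactly the campaigns such that*

$$G\ge L,\qquad\text{with equality if }a>0. \tag{9}$$

*Along a campaign, $\lambda>\ell$ on $(\tau,b]$.*

*c/ An equilibrium exists.*

Existence is due to Laguzet et al. (2016). We include a proof for completeness.

*Proof.* **Item a/.** Let $q=se^x/s_0$, and let $h=-q'/q=v/s$ on $[0,T)$. Then $P'=-s_0fq$.

Suppose that $q$ is optimal. Let $\eta$ be bounded with compact support in $[0,T)$. The derivative of $J(qe^{-\varepsilon\int_0^t\eta})$ at $\varepsilon=0$ is $-\frac{1-r}{s_0}\int\eta P$. The choices $\eta=(k/s-h)\mathbf 1_{P>0}$ and $\eta=-h\mathbf 1_{P<0}$, restricted to compact sets, are admissible for $0\le\varepsilon\le1$. This gives (i).

If $T<\infty$, replace $q$ on $[t,\infty)$ by the constant $q(t)$, where $t<T$. The change of cost, divided by $(1-r)q(t)$, tends to $\int_T^\infty f$ as $t\uparrow T$. This limit must be nonnegative, which by (8) is (ii).

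Conversely, assume (i) and (ii). Let $\hat q$ be admissible and put $\hat h=-\hat q'/\hat q$. On $[0,T)$,

$$(P\hat q/q)'=-s_0f\hat q+P\,(h-\hat h)\,\hat q/q\ \ge\ -s_0f\hat q .$$

Since $|P(t)|/q(t)\le s_0\int_t^T|f|\to0$ as $t\uparrow T$, integration gives $\int_0^Tf\hat q\ge P(0)/s_0=\int_0^\infty fq$.

If $T<\infty$, then $f$ changes sign exactly once after $T$, from positive to negative, at some time $t_1$. Hence $\int_T^\infty f\hat q\ge\hat q(t_1)\int_T^\infty f\ge0$. In all cases $J(\hat q)\ge J(q)$.

**Item b/.** If the trajectory is free after $t$, then $P(t)=e^{-Dt}s\,(V-r)/(1-r)$. This proves the first claim.

Consider an equilibrium that is not free. On $[0,T)$, the function $P$ increases strictly where $\lambda<\ell$, decreases strictly on the interval $\{\lambda>\ell\}$, and tends to 0 at $T$. So it has finitely many zeros there, and by (i) the set $\{P>0\}$ is nonempty. This set is an interval with ends $a\le\tau<b_0<\infty$, and $\lambda>\ell$ on $(\tau,b_0)$. By (i), $v=k\mathbf 1_{[a,b_0]}$.

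If $b_0<T$, put $b=b_0$; then $P(b)=0$ gives $V=r$ at $b$. If $b_0=T$, use (ii) to choose $b\ge T$ with $\lambda(b)=m$; again $V=r$ at $b$.

For $t\in[\tau,b)$ we have $\int_t^\infty f>\int_b^\infty f=0$. By (8), never vaccinating from time $t$ on costs more than $r$. By (6) and (7), $V$ is at least this cost. So the trajectory is a campaign, and $e^{D\tau}P(a)=G-L$ gives (9).

Conversely, take a campaign. Whenever $\lambda=\ell$ on $[\tau,b]$, we have $s\ge s^*>1$, so $\lambda$ has been strictly increasing up to that time and still is. Hence $\lambda>\ell$ on $(\tau,b]$. Now $P(b)=0$, and $P\le0$ after $b$ by Lemma 1d/. Under (9), the monotonicity of $P$ gives $P\ge0$ on $[a,b]$ and $P<0$ before $a$. So (i) holds. If $T<\infty$, then $T\in(\tau,b]$, so $V\ge r$ at $T$, which is (ii).

**Item c/.** Suppose that the free trajectory is not an equilibrium. Then its $P$ is positive somewhere, and therefore at its time $\tau=\tau_0<\infty$. So $V>r$ at $\tau_0$. If $\lambda_0\ge\ell$, the campaign with $a=0$ satisfies (9).

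Let $\lambda_0<\ell$. For $a\in[0,\tau_0]$, vaccinate at rate $k$ from time $a$ until $s=0$. This trajectory depends continuously on $a$. Let $A$ be the set of $a$ for which it reaches the level $\ell$ with $s>s^*$. The set $A$ is open in $[0,\tau_0]$ and contains $\tau_0$.

For $a\in A$, let $b$ be the first time after $\tau$ with $V=r$. Stopping vaccination at $b$ gives a campaign. The time $\tau$ is continuous on $A$ by transversality, and $b$ is continuous because $V-r$ changes sign there (Lemma 1d/). Thus $G-L$ is continuous on $A$, and it is positive at $\tau_0$.

Let $a_0<\tau_0$ be the left end of the component of $A$ that contains $\tau_0$. If $a_0\in A$, then $a_0=0$, and either $G\ge L$ at 0 or $G-L$ has a zero.

If $a_0\notin A$, let $a\downarrow a_0$. The times $\tau$ stay bounded because $\lambda'/\lambda\ge s^*-1$ on $[0,\tau]$. The limit trajectory therefore reaches $\ell$ with $s\ge s^*$, hence with $s=s^*$. By Lemma 1d/, $b-\tau\to0$, so $G\to0$. Meanwhile $L$ has a positive limit, since $\lambda(a_0)<\ell$. Again $G-L$ has a zero. ∎

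The following description is now valid for all $D\ge0$ and $k\le\infty$. A free equilibrium has $V\le r$ throughout. Any other equilibrium has a first time $b\ge\tau$ with $V=r$, and:

- $V>r$ on $[\tau,b)$ and $\lambda\ge\ell$ on $[\tau,b]$;
- vaccination is maximal on $[\tau,b)$ as long as $s>0$, and absent after $b$;
- $s(\tau^-)>s^*$ if $\lambda_0<\ell$.

We put $\xi=x(b)-x(\tau)$ for such an equilibrium, and $\xi=0$ for a free one.

## Appendix C. Proof of the worst case bound

**Theorem 1.** *Let $r\in(0,1)$ and $D\ge0$.*

*a/ For any baseline, any improvement and any equilibria of the two,*

$$\tilde X\le X+M-m,\qquad \tilde X\le\frac Mm\,X .$$

*In particular $\tilde X\le X$ if $D=0$.*

*b/ If $D>0$, the supremum of $\tilde X/X$ is $M/m$, even under the restriction $\tilde k=k<\infty$. Under the restriction $\tilde s_0=s_0$ it is at least $z^*/m$.*

*c/ If $D>0$, the supremum under the restriction $k=\tilde k=\infty$ is $M/z^*$.*

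The main step is that $\xi$, unlike $X$, is monotone.

**Lemma 3.** *If the baseline equilibrium is not free, then $\tilde\xi\le\xi$.*

*Proof.* Suppose $\tilde\xi>\xi$. We will show that the improved scenario has at least the gain of the baseline and a strictly smaller loss, which is incompatible with (9).

**Step 1: order of the profiles.** Measure exposure from $\tau$ and $\tilde\tau$ respectively, after any jump. Both profiles start at $\max(\lambda_0,\ell)$. On $[0,\xi]$ we have $v\le\tilde v$ wherever $\tilde s>0$. Note here that if $\tilde k=\infty$, then $\tilde\xi>0$ forces $\tilde s=0$.

At exposure $\xi$ we have $V(s,\lambda)=r<V(\tilde s,\tilde\lambda)$. By Lemma 2,

$$\text{no point of }[0,\xi]\text{ has both }s\ge\tilde s\text{ and }\lambda\ge\tilde\lambda. \tag{10}$$

Hence $\tilde s>s$ at exposure 0. This forces $k\le\tilde k<\infty$. It also forces $\lambda_0<\ell$, since otherwise $\tau=\tilde\tau=0$ while $\tilde s_0\le s_0$. In particular $D>0$, and both equilibria are campaigns.

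Moreover $\tilde\lambda>\lambda$ on $(0,\xi]$. Indeed, this holds near 0 by (5). At a first point of equality, (5) would give $\tilde s\le s$, against (10).

**Step 2: the gains.** Let $F(\lambda)=\lambda-\ell-\ell\ln(\lambda/\ell)$. By (1),

$$s\,(\lambda-\ell)=\frac{d}{dt}F(\lambda)+\lambda-\ell .$$

Put $E(x)=\exp(-D\int_0^x du/\lambda(u))$. Integration by parts gives

$$G=E(\xi)F(\lambda(\xi))+\int_0^\xi E\left[D\,\frac{F(\lambda)}\lambda+1-\frac\ell\lambda\right]dx .$$

For $\lambda\ge\ell$, the functions $F$, $F/\lambda$ and $1-\ell/\lambda$ are nonnegative and nondecreasing; note that $(F/\lambda)'=\ell\ln(\lambda/\ell)/\lambda^2$. Also $\tilde E\ge E$ on $[0,\xi]$.

The same formula for the improved trajectory shows that the part of $\tilde G$ earned up to exposure $\xi$ is at least $G$. The remaining part is nonnegative. Hence $\tilde G\ge G$.

**Step 3: the losses.** Until they reach the level $\ell$, both trajectories have $s>s^*>1$. So we can use $\lambda\in[\lambda_0,\ell]$ as the variable. With $H=s-\ln s+\lambda$,

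$$\frac{ds}{d\lambda}=-\frac{s\lambda+v}{(s-1)\lambda},\qquad \frac{dH}{d\lambda}=-\frac v{s\lambda}.$$

Let $\mu=\lambda(a)$ and $\tilde\mu=\tilde\lambda(\tilde a)$ be the levels at which vaccination starts. On $[\tilde\mu,\ell]$ we have $\tilde v=\tilde k\ge v$. If $\tilde s\le s$ at some level in this interval, scalar comparison would give $\tilde s\le s$ at $\ell$, against Step 1. Thus $\tilde s>s$ on $[\tilde\mu,\ell]$.

Since $H$ is increasing in $s>1$,

$$H(s(\tilde\mu),\tilde\mu)<H(\tilde s(\tilde\mu),\tilde\mu)=H(\tilde s_0,\lambda_0)\le H(s_0,\lambda_0).$$

The baseline has therefore vaccinated below the level $\tilde\mu$. So $\lambda_0\le\mu<\tilde\mu$, and in particular $\tilde a>0$. Finally,

$$L=\int_\mu^\ell\exp\Big(D\int_\lambda^\ell\frac{d\nu}{(s(\nu)-1)\nu}\Big)\,\frac{s(\lambda)}{s(\lambda)-1}\,\frac{\ell-\lambda}\lambda\,d\lambda .$$

The integrand decreases when $s$ increases, and $\mu<\tilde\mu$. Hence $L>\tilde L$.

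Now (9) gives $G\ge L>\tilde L=\tilde G\ge G$, a contradiction. ∎

*Proof of Theorem 1.* **Item a/.** If the baseline equilibrium is free, (6) gives $\tilde X\le z(\tilde s_0,\lambda_0)\le z(s_0,\lambda_0)=X$. Assume that it is not free. Lemma 1a/ at time $b$ gives $X\ge\xi+m$.

We claim that $\tilde X\le\tilde\xi+M$. For $D=0$ this follows from $\tilde\tau=0$ and $V=1-e^{-z}$. For $D>0$ and a free equilibrium, it is Lemma 1c/.

In the remaining case, the exposure after $\tilde b$ is at most $z^*$ by Lemma 1b/. The exposure $y$ before $\tilde\tau$ is zero if $\lambda_0\ge\ell$. If $\lambda_0<\ell$, we use that $\tilde se^{x}$ is nonincreasing and $\tilde s(\tilde\tau^-)>s^*$ to get

$$\ell-\lambda_0=\int_0^y(\tilde s-1)\,dx\ge s^*(e^y-1)-y,\qquad\text{hence } y<w. \tag{11}$$

This proves the claim. By Lemma 3, $\tilde X\le\xi+M$. Both inequalities follow, since $(\xi+M)/(\xi+m)\le M/m$.

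**Item b/.** We build the baseline backward from the state $(0,m)$, reached at a time $b$ with $v=k$. Put $t=b-\eta/\sqrt k$ and $s=\sqrt k\,\sigma$. Then

$$\frac{d\sigma}{d\eta}=1+\frac{\sigma\lambda}{\sqrt k},\qquad \frac{d\lambda}{d\eta}=\Big(\frac1{\sqrt k}-\sigma\Big)\lambda,\qquad e^{Db}P=\int_0^\eta e^{Du/\sqrt k}\,\sigma\,(\lambda-\ell)\,du .$$

As $k\to\infty$, uniformly for bounded $\eta$,

$$\sigma\to\eta,\qquad\lambda\to me^{-\eta^2/2},\qquad e^{Db}P\to m(1-e^{-\eta^2/2})-\ell\eta^2/2 .$$

Since $m>\ell$, we can choose $\eta_1>0$ with $me^{-\eta_1^2/2}>\ell$. Let $\eta_2=\sqrt{2m/\ell}$. For large $k$ we have $\lambda>\ell$, and hence $P>0$, on $(0,\eta_1]$, while $P<0$ at $\eta_2$.

Let $a$ be the time that corresponds to the first zero of $P$ in $(\eta_1,\eta_2)$. Then $P>0$ on $(a,b)$. So $P'(a)\ge0$, which means $\lambda(a)\le\ell$. Also $s(a)\ge\eta_1\sqrt k>1$.

Continue backward from $a$ without vaccination until $\lambda=\lambda_0:=\lambda(a)/k$, and take that instant as time 0. Before $a$ we have $\lambda<\ell$, hence $P<0$. By Proposition 1a/, with $T=b$, this trajectory is an equilibrium.

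Its exposure is at most $\ell/(s(a)-1)$ before $a$, is $O(k^{-1/2})$ on $[a,b]$, and equals $m$ after $b$. Thus $X\to m$, while $\lambda_0\to0$ and $s_0\to\infty$.

For the improvement, keep $k$ and place $(\tilde s_0,\lambda_0)$ on the rising part of the critical trajectory. Then $\tilde s_0\le s^*e^w<s_0$ for large $k$. By Lemma 1d/ the free trajectory is an equilibrium, and its size tends to $M$. Hence $\tilde X/X\to M/m$.

Alternatively, keep $s_0$ and take $\tilde k=\infty$. The level $\ell$ is reached after an exposure that tends to 0, and $s$ then jumps to $s^*$. Hence $\tilde X\to z^*$.

**Item c/.** If the baseline equilibrium is free, then $\tilde X\le X$. The same holds if $\lambda_0\ge\ell$, because the value of $s$ after the initial jump is nondecreasing in $s_0$. Otherwise the baseline passes through $(s^*,\ell)$, so $X\ge z^*$ and $\xi=0$. Then $\tilde X\le M$ by the proof of a/.

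For sharpness, give unlimited capacity to the two initial states $(s_0,\lambda_0)$ and $(\tilde s_0,\lambda_0)$ built in b/. Their sizes tend to $z^*$ and $M$ respectively. ∎

## Appendix D. Some properties of the constants

**Proposition 2.** *For $D>0$,*

$$r(1+D)\le m\le\rho(1+D),\qquad \sqrt{8\ell}\le M\le\sqrt{8\ell}+2\rho(1+D),\qquad M<2z^* .$$

*In particular (3) holds. For fixed $D$ and $r\to0$, we have $z^*\sim\sqrt{2\ell}$, $M/z^*\to2$ and $s^*\to1$.*

*Proof.* By (7), $r=\int_0^me^{-x}(1-x/m)^Ddx$. Since $(1-x/m)^m\le e^{-x}\le1$, we obtain $m/(1+D+m)\le r\le m/(1+D)$. These are the bounds on $m$.

Let $R=s^*e^w$ and $\phi(u)=u-1+e^{-u}$. The critical profile peaks at $x=\ln R$, with a height $p>\ell$, and $\Lambda^*(\ln R+u)=p-\phi(u)$. Put $y=M-\ln R$, so that $\phi(y)=p=\phi(-\ln R)$. As $\phi(-u)>\phi(u)$ for $u>0$, we have $\ln R<y$. Since $z^*=y+\ln s^*$, this gives $M<2y<2z^*$.

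After the peak, concavity gives $p-\phi(u)\ge p(1-u/y)$ on $[0,y]$. By Lemma 1d/ and (7),

$$r\ge V(1,p)\ge\int_0^y(1-u/y)^{y+Dy/p}\,du=\frac1{1+1/y+D/p}.$$

The inequality $e^{-y}\ge(2-y)/(2+y)$ gives $p\ge y^2/(2+y)$. Hence $1/\rho\le(1+D)/y+2D/y^2$, which implies

$$y\le\sqrt{2\ell}+\rho(1+D). \tag{12}$$

This proves the upper bound on $M$.

For the lower bound, put $\theta=(1-e^{-x})/(1-e^{-M})\in[0,1]$. Since $R(1-e^{-M})=M$,

$$\Lambda^*(x)=\theta M+\ln(1-\theta+\theta e^{-M})\le M^2/8 .$$

The last inequality is the lemma of Hoeffding (1963) for a Bernoulli variable. Thus $\ell\le M^2/8$.

Finally let $r\to0$. By (12), $p=\phi(y)\le y^2/2\le\ell(1+o(1))$. Hence $(\ln s^*)^2/2\le\phi(-\ln s^*)=p-\ell=o(\ell)$. So $\sqrt{2\ell}\le M/2<z^*=y+\ln s^*\le\sqrt{2\ell}\,(1+o(1))$, and the last assertions follow. ∎

## Appendix E. Equilibrium strategy with a cheap vaccine

The function $\Phi$ is strictly increasing on $[0,1]$, because $g_\delta$ increases with $\delta$ and $g_\delta(-\delta)\ge0$. Moreover $\Phi(0)<0$, and $\Phi(\delta)>0$ if $\delta\ge\Delta$. For fixed $\delta>0$ and $k\to\infty$, we have $\Phi(\delta)\to(\delta/D)\int_{-\delta}^\Delta(1+\sigma)\,d\sigma>0$. This proves the assertions that follow (H). It also shows that $\delta_e\to0$ as $k\to\infty$.

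Define

$$j_e(\sigma)=\Big(1+\frac{\delta_e}D\Big)e^{(\delta_e^2-\sigma^2)/(2k)},\qquad C_k=\frac{j_e(\Delta)-\kappa}\Delta+\frac1k\int_{-\delta_e}^\Delta j_e\,d\sigma+\frac1{\delta_e}+\frac1D .$$

**Theorem 2.** *Fix $D>0$, $k<\infty$ and $s_0=1+\Delta>1$. Assume (H) and let $r\to0$.*

*a/ For every choice of equilibria, $\int_0^\infty v\,dt\to\Delta+\delta_e$ and $X\sim C_kD\,r$.*

*b/ For the improvement $(s_0,\infty)$ we have $\tilde X\sim\sqrt{2Dr}$. For the improvement $(1,k)$ we have $\tilde X\sim\sqrt{2\kappa Dr}$.*

*c/ As $k\to\infty$, $\ C_kD\sim\dfrac{12(s_0+1)\,k}{(s_0-1)^2(3s_0+1)}$. This is (4).*

*Proof.* **Item a/.** Put $j=\lambda/\ell$. For small $r$ we have $M<\ln s_0<z(s_0,\lambda_0)$. By Lemma 1c/, every equilibrium is then a campaign.

By (11), $x(a)<w\to0$, so $s(a)\to s_0$. As $j(0)=\kappa$ and $j(a)\le1$, the time $a$ stays bounded. Also $b_0-a\le s_0/k$.

On $[a,b_0]$ we have $s-1\le\Delta-k(t-a)$, so $j\le j(a)e^{\Delta^2/(2k)}$. Thus $j$ is uniformly bounded on $[0,b_0]$. Since $j>1$ on $(\tau,b_0]$, we also get $j(a)>e^{-\Delta^2/(2k)}>\kappa$. Hence $a>0$ and $P(a)=P(b_0)=0$.

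Take a subsequence along which $a$ and $b_0$ converge, $s(b_0)\to1-\delta$ and $j(b_0)\to j_b$. The term $s\lambda$ in (1) is $O(\ell)$ on $[0,b_0]$. So the limit of the vaccination phase is

$$s=1+\sigma,\qquad \sigma=\Delta-k(t-a),\qquad j=j_b\,e^{(\delta^2-\sigma^2)/(2k)} .$$

At $b_0$ we have $V\ge r$, with equality unless $s(b_0)=0$. Since $\lambda(b_0)\ge\ell$, in both cases $s(b_0)\le s^*$. By Proposition 2, $\delta\in[0,1]$.

After $b_0$ we have $j(b_0+t)\le j(b_0)e^{(s(b_0)-1)t}$. Since $\ell/r\to D$, dominated convergence gives $V/r\to Dj_b/(D+\delta)$ at $b_0$. Therefore $j_b\ge1+\delta/D$, with equality if $\delta<1$.

The limit of the identity $P(a)=P(b_0)$ is

$$\int_{-\delta}^\Delta(1+\sigma)\,e^{D\sigma/k}\big(j_b\,e^{(\delta^2-\sigma^2)/(2k)}-1\big)\,d\sigma=0 .$$

If $\delta=1$, this gives $\Phi(1)\le0$, against (H). So $\delta<1$ and $\Phi(\delta)=0$, that is, $\delta=\delta_e$. The limit does not depend on the subsequence, and $k(b_0-a)\to\Delta+\delta_e$.

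The integrals of $j$ over $[0,a]$ and $[a,b_0]$ tend to the first two terms of $C_k$. By dominated convergence, the integral over $[b_0,\infty)$ tends to $j_b/\delta_e=1/\delta_e+1/D$. Hence $X/\ell\to C_k$.

**Item b/.** With unlimited capacity the equilibrium is again not free, and $\tilde s(\tilde\tau^-)\to s_0$ by (11). The exposure before $\tilde\tau$ is at most $\ell/(\tilde s(\tilde\tau^-)-1)=O(\ell)$. So $\tilde X=z^*+O(\ell)\sim\sqrt{2\ell}$.

If $\tilde s_0=1$, then $\tilde\lambda\le\kappa\ell<\ell$ at all times, so nobody vaccinates. The size solves $\phi(\tilde X)=\kappa\ell$, whence $\tilde X\sim\sqrt{2\kappa\ell}$.

**Item c/.** As $k\to\infty$ we have $g_{\delta_e}(\sigma)=\delta_e/D-\sigma^2/(2k)+o(\delta_e+1/k)$, uniformly on $[-1,\Delta]$. The equation $\Phi(\delta_e)=0$ then gives

$$\frac{k\delta_e}D\to\frac{\int_0^\Delta(1+\sigma)\sigma^2\,d\sigma}{2\int_0^\Delta(1+\sigma)\,d\sigma}=\frac{\Delta^2(4+3\Delta)}{12(2+\Delta)} .$$

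Since $C_k=1/\delta_e+O(1)$, the result follows. ∎

## Appendix F. Relation between the societal and the equilibrium coverage

The planner minimizes the discounted version of the societal cost of LT,

$$J_{soc}(v)=\int_0^\infty e^{-Dt}(s\lambda+rv)\,dt,$$

subject to (1) and $0\le v\le k$. A minimizer exists by weak-* compactness of the controls.

**Theorem 3.** *Fix $D>0$, $k<\infty$ and $s_0=1+\Delta>1$, and assume (H). There is $\delta_o\in(0,\delta_e)$ such that, for every choice of societal optima, $\int_0^\infty v\,dt\to\Delta+\delta_o$ as $r\to0$. Hence, for small $r$, every equilibrium vaccinates strictly more people than every societal optimum.*

*Proof.* **Step 1: a convex limit problem.** Consider the system

$$s'=-v,\qquad j'=(s-1)j,\qquad s(0)=s_0,\qquad j(0)=\kappa,$$

with $0\le v\le k$, $s\ge0$, and the cost $J_0(v)=\int_0^\infty e^{-Dt}(Dsj+v)\,dt$. Put $Y=(1+D)j/D$. We have $sj=j'+j$ and $v=-(\ln Y)''$. When $J_0(v)$ is finite, integration by parts gives

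$$J_0(v)=\text{const}+D^2\int_0^\infty e^{-Dt}(Y-\ln Y)\,dt .$$

Let $v^\circ$ be a control whose $Y^\circ$ is bounded. We have $Y-Y^\circ\ge Y^\circ\ln(Y/Y^\circ)$ and $\ln(Y/Y^\circ)(t)=\int_0^t(t-\theta)(v^\circ-v)(\theta)\,d\theta$. Therefore

$$J_0(v)-J_0(v^\circ)\ge D^2\int_0^\infty\psi\,(v^\circ-v)\,d\theta,\qquad \psi(\theta)=\int_\theta^\infty(t-\theta)e^{-Dt}(Y^\circ(t)-1)\,dt. \tag{13}$$

The inequality is strict unless $v=v^\circ$ a.e.

**Step 2: its solution.** Define

$$\Psi(\delta)=\int_{-\delta}^\Delta(\Delta-\sigma)e^{D\sigma/k}\left[\Big(1+\frac\delta D\Big)^2e^{(\delta^2-\sigma^2)/(2k)}-1\right]d\sigma+\frac{k(\Delta+\delta)\delta}{D^2}\,e^{-D\delta/k}.$$

Then $\Psi(0)<0$. On $[-\delta_e,\Delta]$, the function $g_{\delta_e}$ changes sign exactly once, from positive to negative, at some $\sigma_1$. The function $(\Delta-\sigma)/(1+\sigma)$ is decreasing, and $\Phi(\delta_e)=0$. Hence

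$$\Psi(\delta_e)>\int_{-\delta_e}^\Delta(\Delta-\sigma)g_{\delta_e}\,d\sigma=\int_{-\delta_e}^\Delta\left[\frac{\Delta-\sigma}{1+\sigma}-\frac{\Delta-\sigma_1}{1+\sigma_1}\right](1+\sigma)g_{\delta_e}\,d\sigma>0 .$$

So $\Psi$ has a zero $\delta_o\in(0,\delta_e)$.

Let $v^\circ=k\mathbf 1_{[a^\circ,b^\circ]}$, where $b^\circ-a^\circ=(\Delta+\delta_o)/k$ and $a^\circ$ is fixed by

$$Y^\circ(a^\circ)=(1+\delta_o/D)^2\,e^{(\delta_o^2-\Delta^2)/(2k)} .$$

By (H), $Y^\circ(0)\le e^{-\Delta^2/(2k)}$, so $a^\circ>0$. We then have $Y^\circ(b^\circ)=(1+\delta_o/D)^2$.

For $\theta\ge b^\circ$,

$$\psi(\theta)=e^{-D\theta}\left[\frac{Y^\circ(\theta)}{(D+\delta_o)^2}-\frac1{D^2}\right]\le0,$$

with $\psi(b^\circ)=0$ and $\psi'(b^\circ)=-e^{-Db^\circ}\delta_o/D^2$. Next,

$$\psi(a^\circ)=\int_{a^\circ}^{b^\circ}(t-a^\circ)e^{-Dt}(Y^\circ-1)\,dt-(b^\circ-a^\circ)\psi'(b^\circ).$$

The substitution $\sigma=\Delta-k(t-a^\circ)$ turns this into $\psi(a^\circ)=k^{-2}e^{-Da^\circ-D\Delta/k}\,\Psi(\delta_o)=0$.

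The function $Y^\circ$ is log-concave and $Y^\circ(0)<1<Y^\circ(b^\circ)$. Since $\psi''=e^{-D\theta}(Y^\circ-1)$, there is $t_1$ such that $\psi$ is concave on $[0,t_1]$ and convex on $[t_1,b^\circ]$.

Convexity and $\psi'(b^\circ)<0$ give $\psi>0$ on $[t_1,b^\circ)$. Hence $a^\circ<t_1$, and concavity gives $\psi>0$ on $(a^\circ,t_1]$ and $\psi<0$ on $[0,a^\circ)$. So $\psi\,(v^\circ-v)\ge0$ for every control $v$. By (13), $v^\circ$ is the unique minimizer of $J_0$.

**Step 3: convergence.** Let $v_n$ be optimal for $r_n\to0$, and pass to a weak-* convergent subsequence with limit $v$. With $j=\lambda/\ell$,

$$\frac{J_{soc}}r=\int_0^\infty e^{-Dt}\Big(\frac{D}{1-r}\,sj+v\Big)dt .$$

Since $j_n\le\kappa e^{\Delta t}$, the pairs $(s_n,j_n)$ converge locally uniformly to the solution of the limit system. The integrands are nonnegative, so $J_0(v)\le\liminf J_{soc}(v_n)/r_n$.

As $0<\delta_o<1$, the control $v^\circ$ is admissible for small $r$ and keeps $j$ uniformly bounded. Thus $J_{soc}(v^\circ)/r_n\to J_0(v^\circ)$. Optimality of $v_n$ gives $J_0(v)\le J_0(v^\circ)$, so $v=v^\circ$. Consequently $\int_0^{t_2}v_n\,dt\to\Delta+\delta_o$ for every $t_2>b^\circ$.

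**Step 4: there is no late vaccination.** Let $\varepsilon=\delta_o/2$, and choose $t_2>b^\circ$ with $(1+D)j^\circ(t_2)<\varepsilon$. For large $n$, the state $(s_2,\lambda_2)$ at time $t_2$ satisfies

$$s_2\le1-\varepsilon,\qquad \frac{(1+D)\lambda_2}{\varepsilon D}<r_n. \tag{14}$$

Restart the clock at $t_2$. Put $U(t)=\int_0^tv_n$, and mark the free continuation with a hat. By (6), $x(t)\le\hat x(t)$, so $s\ge s_2e^{-x}-U\ge\hat s-U$. Therefore $\lambda\ge\hat\lambda e^{-tU(t)}$, and

$$\hat\lambda-\lambda\le\lambda_2\,e^{-\varepsilon t}\,t\,U\le\lambda_2U/\varepsilon .$$

The infection cost is $\int_0^\infty e^{-Dt}s\lambda\,dt=(1+D)\int_0^\infty e^{-Dt}\lambda\,dt-\lambda_2$. Stopping vaccination at $t_2$ thus raises it by at most $\frac{(1+D)\lambda_2}{\varepsilon D}\int_0^\infty e^{-Dt}v_n\,dt$. It saves $r_n\int_0^\infty e^{-Dt}v_n\,dt$ in vaccine costs.

By (14) and optimality, $v_n=0$ a.e. after $t_2$. Step 3 and Theorem 2a/ complete the proof. ∎

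**Remark.** In the limit, the planner starts at the level

$$j^\circ(a^\circ)=\frac{D+\delta_o}{1+D}\Big(1+\frac{\delta_o}D\Big)e^{(\delta_o^2-\Delta^2)/(2k)}<j_e(\Delta).$$

The equilibrium campaign therefore begins later than the optimal one and lasts longer.
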